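# Sharing Trees Are Minimax Rate-Optimal for Linear-Gaussian Federated LoRA under Every Pattern of Rank Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent federated fine-tuning methods arrange low-rank adapters (LoRA) in a tree, so that similar clients share longer paths. We prove that this design is statistically optimal for a linear map observed in Gaussian noise, even when the clients have no hierarchical structure. Suppose the $d\times d$ updates of clients $i$ and $j$ differ by rank at most $\rho(i,j)$, with the pretrained model counted as client $0$. For every $\rho$, the minimax risk at noise level $\sigma$ is $\sigma^2d$ times the minimum spanning tree weight of $\rho$, up to a universal constant, and a tree attains it. If similarity is measured in any unitarily invariant norm, a tree is optimal up to a polylogarithmic factor. When similarity is unknown, a polynomial-time agglomerative algorithm competes with the best tree up to polylogarithmic factors and one extra rank per client, with no separation assumption. Finally, we determine the worst-case storage cost of allowing only $L$ adapters per client, for every $L$. Arbitrary scalar mixtures of adapters improve this cost over trees by at most a constant.

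## 1. Introduction

In federated fine-tuning, many clients adapt one pretrained model to their own tasks, usually through low-rank updates (Hu et al., 2022). The main design question is who should share which parameters. Existing answers include a global adapter with a private one (Yang et al., 2024), a flat set of cluster experts (Wang et al., 2025), and three fixed tiers (Peng et al., 2026).

FedTreeLoRA (Bian et al., 2026) makes a stronger proposal. It argues that the best structure is a tree, that client similarity determines the branching depths, and that agglomerative clustering can find the tree. The support for these claims is empirical, and there are reasons for doubt. Clients may be arranged like a grid or an expander, and then every tree places some similar clients far apart. Their differences may also be too weak to measure pair by pair, yet large once accumulated over many clients.

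We study these claims for one adapted linear map under Gaussian noise. The lower bounds on risk apply to all estimators, including those that see all the data. Our contributions are as follows.

- **Trees are optimal for every pattern of rank similarity.** Under arbitrary pairwise rank bounds, the minimax risk is given by a minimum spanning tree, with no logarithmic loss (Theorem 5.1). A hardest family of instances is the single-linkage dendrogram.
- **The conclusion extends to norms.** For every unitarily invariant norm and all pairwise bounds in that norm, some tree is minimax optimal up to a polylogarithmic factor (Theorem 5.2).
- **The tree can be learned.** A polynomial-time algorithm, given only the data and the noise level, matches the best trade-off between error and tree size, up to polylogarithmic factors and one rank per client (Theorem 5.3). Under Gaussian designs, clients with bounded updates linked by unknown rank-one steps need only $\tilde O(d)$ scalar labels each for small constant average error, even if their updates have full rank (Corollary 5.4).
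- **The worst-case price of limited depth is determined.** With $N$ clients and $M=\min(N,d)$, allowing $L\le\log_2M$ adapters per client multiplies the total rank by $\Theta(LM^{1/L})$ in the worst case. This holds both for trees and for arbitrary scalar mixtures (Theorem 5.5, which covers all $L$).

## 2. Related Works

**Federated Fine-tuning with LoRA.** The analysis of Bian et al. (2026) concerns optimization on a given tree. Peng et al. (2026) bound the excess risk of a three-tier hierarchy through Rademacher complexities and discrepancies. Neither proves a comparison with all other estimators. For a single matrix of rank $r$, the rate $\sigma^2dr$ is classical (Candès & Plan, 2011; Koltchinskii et al., 2011).

**Multi-task Learning with Similarity Structure.** Minimax rates are known for clustered tasks and common subspaces (Duan & Wang, 2023) and for coordinatewise exceptions to a shared model (Li & Li, 2026). Even et al. (2022) study collaboration given distances between distributions. The closest model is that of Richards et al. (2021), where vectors differ sparsely along a tree. Their sample bound for an unknown tree is at least quadratic in the number of tasks. We treat low-rank differences with arbitrary pairwise bounds, and not knowing the tree costs polylogarithmic factors and one rank per client.

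**Techniques.** Several of our tools are borrowed.

- Depth-first orderings and spanning-tree wavelets appear in Padilla et al. (2018) and Sharpnack et al. (2013). Lemma A.1 extends the covering argument of Candès & Plan (2011) to nested subspaces.
- Appendix B uses the radii of Mettu & Plaxton (2003), ball growing (Awerbuch, 1985), and nesting in the manner of Lin et al. (2010).
- Chen et al. (2014) learn Haar bases by repeated matching. What we add is a matching cost that keeps errors from multiplying across levels.
- The trade-off between depth and weight is known for spanning trees of metrics (Dinitz et al., 2010), and our upper bound uses the classical binomial construction (Bentley & Saxe, 1980). Our lower bound for arbitrary mixtures is a matrix-rank analogue of the prefix-sum trade-off of Pătraşcu & Demaine (2006).

## 3. Preliminaries

### 3.1 Problem Formulation

Client $i\in\{1,\dots,N\}$ has an unknown update $\theta_i\in\mathbb R^{d\times d}$. Index $0$ denotes the pretrained model, so $\theta_0=0$. The server receives

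$$Y_i=\theta_i+\sigma Z_i,\qquad i=1,\dots,N,\tag{1}$$

where $\sigma>0$ is known and the $Z_i$ are independent matrices of independent standard normal entries. This model is exact for linear regression with vector outputs, unit Gaussian noise and $n$ whitened inputs per client. There $Y_i$ is the local least-squares update and $\sigma^2=1/n$.

Write $\|\theta\|^2=\sum_i\|\theta_i\|_F^2$, and set

$$\tau^2=\sigma^2d,\qquad \Lambda=\log_2(2Nd).$$

The letters $C,c$ denote positive universal constants that may change between lines.

Let $\Psi$ be the rank or a unitarily invariant norm, such as the Frobenius, nuclear or operator norm. Let $\rho$ be any symmetric nonnegative array on $\{0,\dots,N\}$ with zero diagonal. Define

$$\Theta_\Psi(\rho)=\{\theta:\Psi(\theta_i-\theta_j)\le\rho(i,j)\text{ for all }0\le i,j\le N\},$$

$$R_\Psi(\rho)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_\Psi(\rho)}\mathbb E\|\hat\theta-\theta\|^2 .$$

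Let $\operatorname{mst}(\rho)$ be the minimum $\rho$-weight of a spanning tree on $\{0,\dots,N\}$. Let $w(\theta)$ be this weight for the distances $\operatorname{rank}(\theta_i-\theta_j)$.

### 3.2 Libraries and Sharing Trees

A **library** for $\theta$ consists of adapters $X_v$ and scalars $\alpha_{iv}$ with $\theta_i=\sum_v\alpha_{iv}X_v$. Its **size** is $\sum_v\operatorname{rank}X_v$. Its **depth** is the largest number of adapters that one client uses.

A **sharing tree** is a library whose adapters sit on the edges of a rooted tree. Each client occupies a node and adds the adapters on its path from the root.

Nested layer-wise sharing in a deep linear network has this form. Suppose client $i$ uses $\widetilde W_l=W_l+\Delta_{l,P_l(i)}$ in layer $l$, where each partition $P_l$ refines $P_{l-1}$. Then

$$\widetilde W_L\cdots\widetilde W_1-W_L\cdots W_1=\sum_l W_L\cdots W_{l+1}\,\Delta_{l,P_l(i)}\,\widetilde W_{l-1}\cdots\widetilde W_1 .$$

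By nestedness, term $l$ depends only on the cluster $P_l(i)$. Its rank is at most that of $\Delta_{l,P_l(i)}$.

Every $\theta$ has a sharing tree of size $w(\theta)$. Conversely, a depth-first traversal crosses each edge twice. So a sharing tree of size $S$ gives an ordering $0=i_0,i_1,\dots,i_N$, depending only on its topology, with

$$\sum_{j=1}^N\operatorname{rank}(\theta_{i_j}-\theta_{i_{j-1}})\le2S.\tag{2}$$

Thus $w(\theta)$ is within a factor two of the smallest tree size. We measure the best trade-off between approximation and size by

$$K(\theta)=\inf_{\theta'}\big\{\|\theta-\theta'\|^2+\tau^2w(\theta')\big\}.$$

Finally, a **plan** is a spanning tree on $\{0,\dots,N\}$ with an integer budget $r_e\ge0$ on each edge. Its size is $\sum_er_e$. Its model $\mathcal M$ is the closed set of all $\theta$ with $\operatorname{rank}(\theta_i-\theta_j)\le r_{ij}$ on every edge. **Fitting** the plan means returning a point of $\mathcal M$ nearest to $Y$.

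## 4. Motivating Examples

**Observation 1: Collaboration can help greatly without any clusters.** Take $N=d$ and $\theta_i=\sum_{j\le i}u_jv_j^\top$. Client $i$ alone faces an arbitrary matrix of rank $i$, so local training has total worst-case risk of order $\tau^2N^2$. The clients are evenly spread along a path, yet $w(\theta)\le N$. Theorem 5.1 gives risk $O(\tau^2N)$.

**Observation 2: Frobenius distances do not determine the right tree.** Take $N=d^2$ clients indexed by $(a,b)\in\{0,\dots,d-1\}^2$. Let $U=e_1e_1^\top$ and $V=(I-U)/\sqrt{d-1}$. The configurations $aU+bV$ and $bU+aV$ have the same Frobenius distances, and both have $w\le2N$.

In any ordering of the clients, each step changes $a$ or $b$. So in one of the two configurations, at least half the steps have rank at least $d-1$. By (2), any fixed topology needs size at least $(N-1)(d-1)/4$ for one of them. A topology chosen from Frobenius distances alone can therefore be too large by a factor of order $\sqrt N$.

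## 5. Main Results

### 5.1 Optimal Trees for Known Similarity

**Theorem 5.1.** *In model (1), for every $\rho$ with values in $\{0,\dots,d\}$,*

$$\sigma^2d\,\operatorname{mst}(\rho)\ \le\ R_{\rm rank}(\rho)\ \le\ C\sigma^2d\,\operatorname{mst}(\rho).$$

*The upper bound is attained by fitting a minimum spanning tree with budgets $\rho(e)$.*

So all but $N$ of the pairwise constraints can be discarded at constant cost. The lower bound uses a sharing tree with $d$ rank-one levels. In it, clients $i$ and $j$ share the first $d-u(i,j)$ levels, where $u$ is their single-linkage distance. For this hardest family, sharing depth is an explicit function of similarity.

**Theorem 5.2.** *In model (1), let $\Psi$ be any unitarily invariant norm and let $\rho$ be arbitrary. There is a plan, depending only on $\Psi$, $\rho$ and $\sigma$, whose fit satisfies*

$$\sup_{\theta\in\Theta_\Psi(\rho)}\mathbb E\|\hat\theta-\theta\|^2\le C\Lambda^6R_\Psi(\rho).$$

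*Moreover, $K(\theta)\le C\Lambda^6R_\Psi(\rho)$ for every $\theta\in\Theta_\Psi(\rho)$.*

These two theorems are statistical. We do not claim that fitting a plan exactly takes polynomial time. Their proofs are in Appendices A and B.

### 5.2 Learning the Tree

We now build the tree from data by merging groups in pairs. The difficulty is that a poor early merge contaminates all later group averages. Losing a constant factor at each level would lose a polynomial factor overall.

To prevent this, each group $A$ keeps an **anchor** $a\in A$ and an **offset** $D_A$ that estimates $\theta_a-\bar\theta_A$, where bars denote group averages. Then $\bar Y_A+D_A$ is a low-noise estimate of the anchor's own update. Anchors are actual clients, so a short tour through them exists whatever merges came earlier.

Let $\operatorname{soft}_\lambda$ replace each singular value $x$ by $(x-\lambda)_+$. Let $C_0$ be a large universal constant.

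**Algorithm 1: Anchored matching.**

1. Add simulated clients with $\theta_i=0$ until $N$ is a power of two, keeping $\Lambda$ unchanged. If $d<\Lambda$, set $H=0$. Otherwise let $H$ be the largest integer with $2^H\le\min(N,d/\Lambda)$.
2. Put $s^2=(H+1)\sigma^2$. Draw independent standard Gaussian arrays $G^0,\dots,G^H$ with average $\bar G$, and form the folds $Y^f=Y+s(G^f-\bar G)$. If $d<\Lambda$, return $Y^0$, with one adapter per client.
3. Start with singleton groups and zero offsets. For $k=0,\dots,H-1$, put $m=2^k$ and $\lambda_m=C_0s\sqrt{d/m}$, and do the following.
   - For each pair of groups $A,B$, with anchors $a,b$ and union $U$, compute
   $$\Delta=\operatorname{soft}_{\lambda_m}\big(\bar Y^0_A+D_A-\bar Y^0_B-D_B\big),\qquad X=\tfrac12(\Delta-D_A+D_B).$$
   - Set $D^a=D_A+X$ and $D^b=D_B-X$. Give the pair the cost
   $$\sum_{j\in\{a,b\}}\big\|D^j-(Y_j^{k+1}-\bar Y_U^{k+1})\big\|_F^2 .$$
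   - Merge along a minimum-cost perfect matching. Put $X$ on the edge from $U$ to $A$, and $-X$ on the edge from $U$ to $B$.
   - Choose the anchor $j\in\{a,b\}$ of each new group by a fair coin, and set $D_U=D^j$.
4. Attach each final group $U$ to the root with the adapter $\operatorname{soft}_{\lambda_m}(\bar Y_U^0)$, where $m=2^H$ and $\lambda_m$ is as above. Return the path sums $\hat\theta_i$.

The algorithm uses polynomially many singular value decompositions and matchings. Each client sends one message.

**Theorem 5.3.** *In model (1), for every $\theta$, Algorithm 1 returns a sharing tree of depth at most $\Lambda$ whose size $\hat S$ satisfies*

$$\mathbb E\big[\|\hat\theta-\theta\|^2+\tau^2\hat S\big]\le C\Lambda^4\big(K(\theta)+\tau^2N\big).$$

If all off-diagonal rank bounds are at least one, then $\operatorname{mst}(\rho)\ge N$. The risk on $\Theta_{\rm rank}(\rho)$ is then at most $C\Lambda^4R_{\rm rank}(\rho)$. For a norm $\Psi$, it is at most $C\Lambda^{10}R_\Psi(\rho)+C\Lambda^4\tau^2N$. The algorithm is told neither $\Psi$ nor $\rho$.

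**Corollary 5.4.** *Suppose instead that each client has $n$ independent samples $(X,y)$ with $y=\langle X,\theta_i\rangle+\varepsilon$. Here $X$ is a standard Gaussian matrix, $\varepsilon\sim N(0,1)$ is independent of $X$, and $\|\theta_i\|_F\le1$. A polynomial-time estimator achieves*

$$\frac1N\,\mathbb E\|\hat\theta-\theta\|^2\le C\Lambda^4\,\frac dn\Big(1+\frac{w(\theta)}N\Big).$$

Both results are proved in Appendix C.

### 5.3 The Price of Limited Depth

Let $M=\min(N,d)\ge2$. For an integer $L\ge1$, define

$$\kappa(M,L)=\min\Big\{k\ge1:\binom{L+k}{k}>M\Big\}.$$

**Theorem 5.5.** *For every $L\ge1$, the following hold.*

*(a) Every $\theta$ has a sharing tree of depth at most $L$ and size at most $4\kappa(M,L)\,w(\theta)$.*

*(b) There is a $\theta\ne0$, independent of $L$, for which every library of depth at most $L$ has size at least $c\,\kappa(M,L)\,w(\theta)$.*

Standard binomial estimates give $\kappa\asymp LM^{1/L}$ for $L\le\log_2M$. In the worst case, flat clustering therefore costs a factor of order $M$, the best design with two adapters per client costs $\sqrt M$, and the best with three costs $M^{1/3}$. Depth $\log_2M$ reduces the factor to order $\log M$.

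Part (b) allows overlapping groups and arbitrary signed mixing coefficients. Among additive libraries, requiring nested groups thus loses only a constant in the worst-case ratio. The proof is in Appendix D.

## 6. Conclusion

In the linear-Gaussian model, a tree achieves the best worst-case guarantee that pairwise similarity can support. The loss is a constant for rank and polylogarithmic for unitarily invariant norms. A nearly best tree can be learned by agglomeration, and bounded depth has a polynomial worst-case storage cost.

The results have limits. They do not cover nonlinear backbones or the training procedure of FedTreeLoRA. They bound total risk, not the risk of each client. Theorem 5.5(b) concerns exact representation by scalar mixtures, not shared LoRA factors or products of non-nested layers. We have not optimized the logarithms, and we do not know whether the term $\tau^2N$ in Theorem 5.3 can be removed in polynomial time.

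---

# Appendix

We use Gaussian concentration, Bernstein's inequality and the following standard facts (Vershynin, 2018).

- For $\epsilon\le1$, the unit ball of a $D$-dimensional normed space contains an $\epsilon$-net of at most $(3/\epsilon)^D$ points.
- If a subset of the Euclidean unit ball contains $0$ and has covering numbers $\mathcal N(\epsilon)$, then $\mathbb E\sup_f\langle Z,f\rangle\le C\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ (Dudley's bound).
- A standard Gaussian $d\times k$ matrix with $k\le d$ satisfies $\mathbb E\|G\|_{op}\le2\sqrt d$ and $\Pr(\|G\|_{op}>2\sqrt d+x)\le e^{-x^2/2}$.

## A. Rank Similarity: Proof of Theorem 5.1

### A.1 The Complexity of a Plan

**Lemma A.1.** *Fix integers $r_j\ge0$ with sum $R$. Let $\mathcal F$ be the set of $f=(f_1,\dots,f_N)$ with $\|f\|\le1$ and $\operatorname{rank}(f_j-f_{j-1})\le r_j$, where $f_0=0$. Then*

$$\mathbb E\Big(\sup_{f\in\mathcal F}\langle Z,f\rangle\Big)^2\le CdR .$$

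*Proof.* The case $R=0$ is trivial. Otherwise let $n$ be the power of two with $R<n\le2R$. Place client $j$ at position $p_j=r_1+\dots+r_j$ in $\{0,\dots,n-1\}$. Every $f\in\mathcal F$ can be written as $f_j=\sum_{p=1}^{p_j}u_pv_p^\top$. Set the unused $u_p,v_p$ to zero.

**Stage 1: Haar coefficients.** Consider a dyadic interval $J$ with clients in both halves. Let $h_J\in\mathbb R^N$ be a unit vector supported on those clients, constant on each half, and summing to zero. Together with the constant unit vector, these form an orthonormal basis of the functions of position.

The coefficient $f_J=\sum_jh_J(j)f_j$ is a linear combination of the matrices $u_pv_p^\top$ with $p\in J$. We treat the constant coefficient as an additional coefficient of the full interval.

**Stage 2: Nested frames.** Working upward, choose for every dyadic interval $J$ a subspace of dimension $k_J=\min(|J|,d)$. It should contain $\{u_p:p\in J\}$ and the subspaces of both children. Let $U_J$ be an orthonormal basis matrix for it, with $U_J=I$ when $|J|\ge d$. Define $V_J$ in the same way from the $v_p$. Then

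$$f_J=U_JG_JV_J^\top,\qquad\sum_J\|G_J\|_F^2\le1 .$$

The total number of entries of the $G_J$ is at most $nd+\sum_{q\ge0}n2^{-q}\min(2^q,d)^2\le5nd$.

For $|J|<d$, write $U_J=U_{J^+}Q_J$, where $J^+$ is the parent of $J$ and $U_{J^+}=I$ if there is no parent. Then $\|Q_J\|_{op}\le1$. Number the levels with $|J|<d$ from the top as $t=0,1,\dots$. The matrices $Q_J$ on level $t$ have $n$ columns in total, and each has at most $2d2^{-t}$ rows.

**Stage 3: Covering.** Cover each $Q_J$ on level $t$ to accuracy $\epsilon2^{-t}$ within the operator-norm unit ball. The logarithm of the number of choices is at most

$$\sum_{t\ge0}2nd\,2^{-t}\log(3\cdot2^t/\epsilon)\le Cnd\log(3/\epsilon).$$

Each $U_J$ is a product with at most one factor from each level. It is therefore approximated within $2\epsilon$ by a matrix of operator norm at most one.

Do the same for the $V_J$, and cover the vector of all the $G_J$ to Euclidean accuracy $\epsilon$. This gives a $5\epsilon$-cover of $\mathcal F$ whose log-cardinality is at most $CdR\log(3/\epsilon)$. By Dudley's bound, the supremum has mean at most $C\sqrt{dR}$. It is a 1-Lipschitz function of $Z$, so its variance is at most one. ∎

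**Lemma A.2.** *Fitting a plan of size $S$ with model $\mathcal M$ gives, for every $\theta$,*

$$\mathbb E\|\hat\theta-\theta\|^2\le18\inf_{\theta'\in\mathcal M}\|\theta-\theta'\|^2+C\tau^2S .$$

*Proof.* Fix $\theta'\in\mathcal M$ and put $f=\hat\theta-\theta'$. Across an edge $e$, the array $f$ changes by rank at most $2r_e$. In depth-first order, its increments therefore obey fixed rank bounds with sum at most $4S$. Let $\Gamma$ be the corresponding supremum in Lemma A.1.

From $\|Y-\hat\theta\|\le\|Y-\theta'\|$ we get

$$\|f\|^2\le2\langle Y-\theta',f\rangle\le2\big(\|\theta-\theta'\|+\sigma\Gamma\big)\|f\| .$$

Hence $\|\hat\theta-\theta\|\le3\|\theta-\theta'\|+2\sigma\Gamma$. Square this and apply Lemma A.1. ∎

### A.2 Proof of the Theorem

The model of the minimum spanning tree contains $\Theta_{\rm rank}(\rho)$. Lemma A.2 gives the upper bound.

For the lower bound, let $P_t$ be the partition of $\{0,\dots,N\}$ into components of the graph $\{ij:\rho(i,j)<t\}$, for $t=1,\dots,d$. By Kruskal's algorithm, a minimum spanning tree has $|P_t|-1$ edges of weight at least $t$. Thus

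$$\operatorname{mst}(\rho)=\sum_{t=1}^d(|P_t|-1).$$

Give each component of $P_t$ an arbitrary vector in $\mathbb R^d$, except that the component containing $0$ receives zero. Let column $t$ of $\theta_i$ be the vector of the component containing $i$.

Column $t$ of $\theta_i-\theta_j$ vanishes whenever $t>\rho(i,j)$, so $\theta\in\Theta_{\rm rank}(\rho)$. The class therefore contains a linear subspace of dimension $d\operatorname{mst}(\rho)$. The minimax risk on a linear subspace is $\sigma^2$ times its dimension. ∎

## B. Unitarily Invariant Norms: Proof of Theorem 5.2

Replacing $\rho$ by its shortest-path distance does not change $\Theta_\Psi(\rho)$. We may therefore assume the triangle inequality.

Let $\varphi_k$ be the value of $\Psi$ on an orthogonal projection of rank $k$. A unitarily invariant norm is monotone in the singular values $s_1\ge s_2\ge\cdots$. Hence

$$s_k(X)\le\Psi(X)/\varphi_k,\qquad\text{and}\qquad\Psi(X)\le\varphi_k\|X\|_{op}\ \text{ if }\operatorname{rank}X\le k.\tag{3}$$

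### B.1 One Rank at a Time

**Lemma B.1.** *Let $k\le d$ and $0<a\le\tau$. There is a prior on $\{\Omega\in\mathbb R^{d\times k}:\|\Omega\|_{op}\le a\}$ whose Bayes risk in Gaussian noise of level $\sigma$ is at least $cka^2$.*

*Proof.* Start with independent $N(0,v)$ entries, where $v=a^2/(16d)\le\sigma^2$. The posterior is spherical Gaussian with entrywise variance at least $v/2$. A ball has the largest Gaussian measure when it is centered at the mean. So for a small universal $c$, every estimator satisfies $\Pr(\|\hat\Omega-\Omega\|_F^2\le c\,dkv)\le1/4$.

By Markov's inequality, $\|\Omega\|_{op}\le a$ with probability at least $1/2$. Condition the prior on this event. The probability above is then at most $1/2$, which proves the lemma. ∎

**Lemma B.2.** *Let $Q=C\Lambda^3R_\Psi(\rho)$, with $C$ large enough. For each $1\le k\le d$ there is a set $S_k\subseteq\{0,\dots,N\}$ containing $0$ such that*

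$$k\tau^2(|S_k|-1)\le Q,\qquad\frac{k}{\varphi_k^2}\sum_i\rho(i,S_k)^2\le Q .$$

*Proof.* Put $\delta=\rho/\varphi_k$ and $B(i,r)=\{j\ge1:\delta(i,j)<r\}$. Let $r_i$ be the largest $r\in[0,\delta(i,0)]$ with $r^2|B(i,r)|\le\tau^2$. Put $V=\sum_ir_i^2$.

**Stage 1: Choosing the set.** Start with $S=\{0\}$. Scan the clients by nondecreasing $r_i$, adding $i$ when $\delta(i,S)>4r_i$. At the end, $\sum_i\delta(i,S)^2\le16V$.

The balls $B(i,2r_i)$ of the added clients are disjoint. An added client has $0<2r_i<\delta(i,0)$, so $4r_i^2|B(i,2r_i)|>\tau^2$. Each $j$ in this ball has $r_j\ge r_i/2$. Otherwise $j$ was scanned earlier, and $\delta(i,S)<2r_i+4r_j<4r_i$ when $i$ was scanned.

Summing $r_j^2$ over these balls gives $\tau^2(|S|-1)\le16V$. It remains to prove $R_\Psi(\rho)\ge ckV/\Lambda^3$, and we may assume $V>0$.

**Stage 2: Separated cores.** Sorting the $r_i$ and using the harmonic sum, we find $r>0$ such that $T=\{i:r_i\ge r\}$ satisfies $|T|r^2\ge V/\Lambda$. Put $\epsilon=r/(2\Lambda)$.

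Repeat the following until $T$ is exhausted. Pick a remaining point $i$, and let $n_j$ count the remaining points at distance at most $2j\epsilon$ from it. Take the first $j\ge0$ with $n_{j+1}\le2n_j$, which satisfies $j\le\log_2N$. Declare the inner $n_j$ points a core, and remove all $n_{j+1}$ points.

The cores contain at least half of $T$ and are more than $2\epsilon$ apart. For a core $A$, define $b_A(x)=(1-\delta(x,A)/\epsilon)_+$. These functions have disjoint supports. Every point of a support is at distance less than $r$ from the point $i$ that generated the core. Hence

$$b_A(0)=0,\qquad|A|\le\|b_A\|_2^2\le\tau^2/r^2 .$$

**Stage 3: The lower bound.** For matrices $\Omega_A\in\mathbb R^{d\times k}$ of operator norm at most one, let

$$\theta_x=\frac\epsilon2\sum_Ab_A(x)\,[\,\Omega_A\ \ 0\,].$$

At most two cores contribute to $\theta_x-\theta_y$. This difference has rank at most $k$ and operator norm at most $\delta(x,y)$. By (3), $\theta\in\Theta_\Psi(\rho)$.

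Projecting on the orthonormal vectors $b_A/\|b_A\|_2$ gives independent copies of the problem in Lemma B.1, with $a=\epsilon\|b_A\|_2/2\le\tau$. Under the product prior their Bayes risks add. Therefore $R_\Psi(\rho)\ge ck\epsilon^2|T|\ge ckV/\Lambda^3$. ∎

### B.2 Combining All Ranks

**Stage 1: Nested assignments.** Let $h=\lfloor\log_2d\rfloor$, so $h+1\le\Lambda$. For $0\le b\le h$, put

$$T_b=\bigcup_{b'=b}^hS_{2^{b'}},\qquad a_b=\Big(\sum_i\rho(i,T_b)^2\Big)^{1/2}.$$

The numbers $a_b$ are nondecreasing. Lemma B.2 gives

$$2^b\tau^2(|T_b|-1)\le2Q,\qquad2^ba_b^2/\varphi_{2^b}^2\le Q.\tag{4}$$

Let $\bar a_b$ be $a_b$ rounded up to an integer power of four, with zero unchanged. Let $b^*$ be the largest index with $\bar a_{b^*}=\bar a_b$. Set $\pi_{-1}(i)=i$, and let $\pi_b(i)$ be the point of $T_{b^*}$ nearest to $\pi_{b-1}(i)$. Ties are broken by a fixed rule that sends each point of $T_{b^*}$ to itself.

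Put $D_b=(\sum_i\rho(i,\pi_b(i))^2)^{1/2}$, so $D_{-1}=0$. If $b\ge1$ and $\bar a_b=\bar a_{b-1}$, then $\pi_b=\pi_{b-1}$. In the other cases, the triangle inequality gives $D_b\le2D_{b-1}+\bar a_b$. By induction, $D_b\le2\bar a_b\le8a_b$.

**Stage 2: The plan.** Join client $i$ to $\pi_b(i)$ for the first $b$ with $\pi_b(i)\ne i$, and give this edge budget $2^b-1$. If there is no such $b$, join $i$ to $0$ with budget $d$.

The point $\pi_b(i)$ is fixed by $\pi_0,\dots,\pi_b$. So the path from $i$ to the root is $i,\pi_0(i),\dots,\pi_h(i),0$, with repetitions removed. A client first moved at step $b\ge1$ lies in $T_{b-1}$, and a client never moved lies in $T_h$. By (4), the plan has size $S\le4\Lambda Q/\tau^2$.

**Stage 3: Approximation.** Given $\theta\in\Theta_\Psi(\rho)$, truncate the singular value decomposition of each edge difference to its budget. Let $\theta'\in\mathcal M$ consist of the resulting path sums. By (3),

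$$\sum_{q\ge2^b}s_q(X)^2\le\Psi(X)^2\sum_{b'=b}^h2^{b'}/\varphi_{2^{b'}}^2 .$$

Also $\sum_i\rho(\pi_{b-1}(i),\pi_b(i))^2\le(D_{b-1}+D_b)^2\le256a_b^2$. Since $a_b\le a_{b'}$ for $b'\ge b$, (4) bounds the total squared error of step $b$ by $256\Lambda Q$.

The triangle inequality over the steps gives $\|\theta-\theta'\|^2\le256\Lambda^3Q$. Lemma A.2 now proves the risk bound. The bound on $K(\theta)$ follows because $w(\theta')\le S$. ∎

## C. Anchored Matching: Proofs of Theorem 5.3 and Corollary 5.4

### C.1 Assumption and Thresholding Bounds

We analyze the algorithm under an assumption that covers both observation models.

**Assumption C.1.** The folds have the form $Y_i^f=\theta_i+sZ_i^f+\zeta_i^f$. The pairs $(Z^f,\zeta^f)$ are independent across $f$. Within a fold, the $Z_i^f$ are independent standard Gaussian matrices, and $\mathbb E\max_i\|\zeta_i^f\|_F^2\le C\Lambda s^2$. The perturbation $\zeta^f$ may depend on $Z^f$.

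**Lemma C.2.** *Suppose $W$ is within Frobenius distance $\omega$ of a matrix of operator norm at most $\lambda/2$. Let $\Delta=\operatorname{soft}_\lambda(T+W)$. Then, for every matrix $T'$,*

$$\|\Delta-T'\|_F\le\|T-T'\|_F+\omega+3\lambda\sqrt{\operatorname{rank}T'},\tag{5}$$

$$\lambda\sqrt{\operatorname{rank}\Delta}\le2\|\Delta-T\|_F+2\omega.\tag{6}$$

*Proof.* Let $W'$ be the nearby matrix. The map $\operatorname{soft}_\lambda$ is the proximal map of $\lambda$ times the nuclear norm, so it is nonexpansive in Frobenius norm. Thus $\Delta$ is within $\|T-T'\|_F+\omega$ of $\operatorname{soft}_\lambda(T'+W')$.

By Weyl's inequality, the latter matrix has rank at most $\operatorname{rank}T'$. It differs from $T'$ by at most $3\lambda/2$ in operator norm. This proves (5).

Let $q=\operatorname{rank}\Delta$. The top $q$ singular values of $T+W-\Delta$ equal $\lambda$. The Euclidean length of the top $q$ singular values is a norm, so $\lambda\sqrt q\le\|T-\Delta\|_F+\omega+\lambda\sqrt q/2$. This proves (6). ∎

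The coefficient of $\|T-T'\|_F$ in (5) is exactly one. This is what keeps errors from multiplying across levels.

### C.2 Analysis of the Algorithm

**Proposition C.3.** *Put $t^2=s^2d$. Under Assumption C.1, for every $\theta'$,*

$$\mathbb E\|\hat\theta-\theta\|^2\le C\Lambda^3\mathcal B,\qquad t^2\,\mathbb E\hat S\le C\Lambda^4\mathcal B,$$

*where $\mathcal B=\|\theta-\theta'\|^2+t^2(w(\theta')+N)$.*

*Proof.* Extend $\theta'$ by zero on the simulated clients. This at most doubles $\mathcal B$. If $d<\Lambda$, the output $Y^0$ has risk at most $C\Lambda t^2N$ and size at most $\Lambda N$. So assume $d\ge\Lambda$. Put $e=\theta-\theta'$ and $\epsilon=1/(4\Lambda)$.

**Stage 1: Noise in all possible groups.** Fix $m\le2^H$. Consider the matrices

$$\frac1m\sum_iu_i(Y_i^0-\theta_i),\qquad u\in\{0,\pm1\}^N\text{ with at most }2m\text{ nonzero entries}.$$

Let $\omega_m$ be their largest Frobenius distance to the operator-norm ball of radius $\lambda_m/2$. Then

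$$\omega_m\le2\max_i\|\zeta_i^0\|_F+s\sqrt{2d/m}\ \max_u\Big(\|G_u\|_{op}-C_0\sqrt{d/8}\Big)_+,$$

where each $G_u$ is a standard Gaussian matrix. Since $m\le d/\Lambda$, there are at most $(2N+1)^{2m}\le e^{Cd}$ vectors $u$. For large $C_0$, a union bound gives

$$\mathbb E\omega_m^2\le Ct^2.\tag{7}$$

Because the maximum is over all $u$, this bound applies to groups chosen from the data.

**Stage 2: One candidate merge.** For a group $A$ with anchor $a$, let $E_A=D_A-(\theta_a-\bar\theta_A)$ be the error of its offset. For a candidate pair $A,B$, let $F=\Delta-(\theta_a-\theta_b)$.

The offsets $D^a$ and $D^b$ estimate $\theta_a-\bar\theta_U$ and $\theta_b-\bar\theta_U$. By substitution, their errors are

$$E^a=\tfrac12(E_A+E_B+F),\qquad E^b=\tfrac12(E_A+E_B-F).$$

The error of the edge adapter is

$$X-\tfrac12(\bar\theta_A-\bar\theta_B)=\tfrac12(F-E_A+E_B)=E^a-E_A.\tag{8}$$

Apply (5) with $T=\theta_a-\theta_b+E_A-E_B$ and $T'=\theta'_a-\theta'_b$. This gives $\|F\|_F\le\|E_A-E_B\|_F+\beta_{ab}$, where

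$$\beta_{ab}=2\|e_a-e_b\|_F+3\lambda_m\sqrt{\operatorname{rank}(\theta_a'-\theta_b')}+\omega_m .$$

Define the true cost $q(A,B)=\|E^a\|_F^2+\|E^b\|_F^2$. The parallelogram identity gives

$$q(A,B)=\tfrac12\|E_A+E_B\|_F^2+\tfrac12\|F\|_F^2\le(1+\epsilon)\big(\|E_A\|_F^2+\|E_B\|_F^2\big)+\beta_{ab}^2/\epsilon.\tag{9}$$

**Stage 3: A good matching exists.** By (2), fix an ordering along which the increments of $\theta'$ have total rank at most $2w(\theta')$. Let $\mu^*$ pair the current anchors consecutively in this order. Then

$$\sum_{\mu^*}\operatorname{rank}(\theta_a'-\theta_b')\le2w(\theta').$$

Every group is matched at every level, and the coins are fair. So each client is an anchor at level $k$ with probability exactly $1/m$, where $m=2^k$. Combining this with (7) and $m\lambda_m^2=C_0^2t^2$ gives

$$m\,\mathbb E\sum_{\mu^*}\beta_{ab}^2\le C\mathcal B.\tag{10}$$

**Stage 4: The chosen matching is nearly as good.** Condition on folds $0,\dots,k$ and on the earlier coins. The observed costs involve at most $N^2$ terms, each of the form $\|E-g-\eta\|_F^2$. Here:

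- $E$ is $E^a$ or $E^b$, and is fixed under the conditioning;
- $g$ has independent centered Gaussian entries of variance $v=s^2(1-1/(2m))$;
- $\|\eta\|_F\le2\max_i\|\zeta_i^{k+1}\|_F$.

Let $\gamma=\langle g,E\rangle/\|E\|_F$, with $\gamma=0$ if $E=0$. Expanding the square shows that

$$\Big|\,\|E-g-\eta\|_F^2-\|E\|_F^2-d^2v\,\Big|\le\epsilon\|E\|_F^2+\nu,$$

where $\nu$ is the maximum over all terms of

$$\epsilon^{-1}(|\gamma|+\|\eta\|_F)^2+\big|\|g\|_F^2-d^2v\big|+2\|\eta\|_F\|g\|_F+\|\eta\|_F^2 .$$

Gaussian and chi-square tail bounds, together with Cauchy–Schwarz and $d\ge\Lambda$, give

$$\mathbb E\nu\le Cs^2(\Lambda^2+d\sqrt\Lambda)\le C\Lambda t^2 .$$

Every perfect matching has $N/m$ terms, so the shift $d^2v$ does not affect the choice. The chosen matching $\hat\mu$ therefore satisfies

$$(1-\epsilon)\sum_{\hat\mu}q\le(1+\epsilon)\sum_{\mu^*}q+2N\nu/m.\tag{11}$$

**Stage 5: The recursion.** Let $\mathcal E_k=2^k\,\mathbb E\sum_A\|E_A\|_F^2$, where the sum is over the groups at level $k$. Then $\mathcal E_0=0$. Averaging over the new coins gives $\mathcal E_{k+1}=m\,\mathbb E\sum_{\hat\mu}q$. By (9)–(11),

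$$\mathcal E_{k+1}\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\mathcal E_k+C\Lambda\mathcal B .$$

Since $H\le\Lambda=1/(4\epsilon)$, we obtain $\mathcal E_k\le C\Lambda^2\mathcal B$ for all $k\le H$.

**Stage 6: The error of the output.** The contrasts of the merges and the indicators of the final groups are orthogonal. Write $X_U$ for the root adapter of a final group. Then

$$\|\hat\theta-\theta\|^2=\sum_{\text{merges}}|U|\,\big\|X-\tfrac12(\bar\theta_A-\bar\theta_B)\big\|_F^2+\sum_{\text{final }U}|U|\,\|X_U-\bar\theta_U\|_F^2.\tag{12}$$

By (8), the merges at level $k$ contribute at most $4(\mathcal E_k+\mathcal E_{k+1})$ in expectation. So the first sum has mean at most $C\Lambda^3\mathcal B$.

For the second sum, let $m=2^H$. By (5),

$$\|X_U-\bar\theta_U\|_F\le2\|\bar e_U\|_F+\omega_m+3\lambda_m\sqrt{\operatorname{rank}\bar\theta'_U}.$$

If there is one final group, then $\operatorname{rank}\bar\theta'_U\le w(\theta')$. Otherwise $2m>d/\Lambda$, so these ranks sum to at most $dN/m\le2\Lambda N$. In both cases the second sum has mean at most $C\Lambda\mathcal B$. This proves the risk bound.

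**Stage 7: The size of the output.** Apply (6) to the matrix $\Delta$ of each performed merge and to each $X_U$. By (8), the difference $\Delta-T$ of a merge is twice its edge error. By (7) and (12), the expected total rank of these matrices is therefore at most $C\Lambda^3\mathcal B/t^2$.

Each adapter $X$ is a linear combination of the matrices $\Delta$ of the merges inside its group $U$. Hence each $\Delta$ contributes to at most $2H$ edges. This proves the size bound. ∎

### C.3 Proof of Theorem 5.3

The folds in step 2 are jointly Gaussian. Corresponding entries of folds $f$ and $f'$ have covariance

$$\sigma^2+s^2\Big(\mathbf 1_{f=f'}-\frac1{H+1}\Big)=s^2\,\mathbf 1_{f=f'} .$$

So Assumption C.1 holds with $\zeta=0$. Since $\tau^2\le t^2\le\Lambda\tau^2$, the bound follows from Proposition C.3 by optimizing over $\theta'$. The depth is $H+1\le\Lambda$. ∎

### C.4 Proof of Corollary 5.4

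If $n<2\Lambda^2$, the zero estimator satisfies the bound. Otherwise split each client's sample into $H+1$ folds of size $n'=\lfloor n/(H+1)\rfloor$. Then $n'\ge n/(2\Lambda)\ge\Lambda$. Put $s^2=2/n'$.

For a fold with label vector $y$, let $\beta=\min(1,\sqrt{2n'}/\|y\|_2)$ and $s_1=\beta\|y\|_2/n'$, so $s_1\le s$. With a fresh standard Gaussian matrix $G$, the client sends

$$Y=\frac\beta{n'}\sum_jy_jX_j+\sqrt{s^2-s_1^2}\;G .$$

These matrices replace the folds of step 2.

Write $\theta_i=\|\theta_i\|_F\,u$ with $\|u\|_F=1$. The components of the $X_j$ orthogonal to $u$ are independent of $y$. So the component of $Y$ orthogonal to $u$ is centered Gaussian with covariance $s^2I$.

Complete that component with an auxiliary independent $g\sim N(0,1)$ in direction $u$. Then $Y=\theta_i+sZ+\zeta$, where $Z$ is standard Gaussian and

$$\|\zeta\|_F\le\Big|\frac1{n'}\sum_jy_j\langle X_j,u\rangle-\|\theta_i\|_F\Big|+\Big(\frac{\|y\|_2}{\sqrt{2n'}}-1\Big)_++s|\langle G,u\rangle|+s|g| .$$

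The first term is the absolute value of a centered average of subexponential variables. In the second, $y$ has independent centered Gaussian entries of variance at most two. Since $n'\ge\Lambda$, Bernstein's inequality and Gaussian concentration give $\mathbb E\max_i\|\zeta_i\|_F^2\le C\Lambda/n'$.

Thus Assumption C.1 holds. Apply Proposition C.3 with $\theta'=\theta$ and $t^2\le4\Lambda d/n$. ∎

## D. Limited Depth: Proof of Theorem 5.5

### D.1 Upper Bound

We first prove a claim about sequences. Any sequence of at most $\binom{L+k}{k}$ points has a spanning tree, rooted at its first point, with height at most $L$ and with each gap between consecutive points spanned by at most $k$ edges.

The claim is trivial if $L=0$ or $k=0$. Otherwise use Pascal's identity to split the sequence into an initial part admissible for $(L,k-1)$ and a remainder admissible for $(L-1,k)$. Build both trees by induction. If the remainder is nonempty, join the first point of the sequence to the first point of the remainder. This proves the claim.

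Now order the updates as in (2), starting from $0$, and merge consecutive equal ones. Every gap has rank at least one, and the total rank of the gaps is $R\le2w(\theta)$.

Cut the nonroot points into consecutive blocks of $M$ points, the last possibly shorter, and prepend $0$ to each block. There is more than one block only if $M=d$. In that case there are at most $R/d$ additional blocks, each with a new gap of rank at most $d$. So the gaps now have total rank at most $2R$.

Apply the claim to each block with $k=\kappa(M,L)$. The rank of an edge is at most the total rank of the gaps it spans. The resulting tree has size at most $2\kappa R\le4\kappa\,w(\theta)$. ∎

### D.2 Lower Bound

For $i\le M$, let $\theta_i$ be the projection onto the first $i$ coordinates. Let all other updates be zero. Then $w(\theta)=M$.

Take any library of depth at most $L$, with adapter ranks $r_v$ and size $S$. Since $\operatorname{rank}\theta_M=M$, we have $S\ge M$. Let $I=\{i:M/2<i\le M\}$, and let $n_v$ be the number of clients in $I$ that use adapter $v$. Then $\sum_vn_v\le L|I|$. We may ignore adapters with $r_v=0$ or $n_v=0$.

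**Stage 1: A Hall condition.** Let $s\le M/2$ be a power of two. Let $T\subseteq I$ lie in one residue class modulo $s$, and let $\Gamma(T)$ be the set of adapters used by $T$. We claim that

$$\sum_{v\in\Gamma(T)}\min(r_v,s)\ge s|T|.\tag{13}$$

Suppose exactly $h$ of these adapters have rank at least $s$. We may assume $h<|T|$. Consider the vectors $z\in\mathbb R^T$ for which those $h$ adapters have coefficient zero in $\sum_{i\in T}z_i\theta_i$. They form a subspace of dimension at least $|T|-h$.

The matrix $\sum_{i\in T}z_i\theta_i$ is diagonal. It has $|T|$ constant blocks of length at least $s$, whose values are the suffix sums of $z$. The suffix-sum map is invertible, and a subspace of dimension $q$ contains a vector with at least $q$ nonzero coordinates.

So one of these combinations has rank at least $s(|T|-h)$. It involves only adapters of rank below $s$, whose ranks must therefore sum to at least $s(|T|-h)$. This proves (13).

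**Stage 2: Charging clients to adapters.** By (13) and the max-flow min-cut theorem, each client in a residue class can send one unit of flow to its adapters so that adapter $v$ receives at most $\min(1,r_v/s)$. At most $\min(s,n_v)$ classes use $v$. So at scale $s$, adapter $v$ receives at most

$$\min(s,n_v)\,\min(1,r_v/s).$$

Put $p=\min(n_v,r_v)$ and $P=\max(n_v,r_v)$. This bound equals $s$ for $s\le p$, equals $p$ for $p<s\le P$, and equals $pP/s$ for $s>P$. Its sum over powers of two is at most $p\,(5+\log_2(P/p))$.

**Stage 3: Summing over adapters.** Define

$$\Phi(a,b)=\int_0^a\log_2(1+b/u)\,du=(a+b)\log_2(a+b)-a\log_2a-b\log_2b .$$

This function is increasing, concave and homogeneous of degree one, so it is superadditive. Moreover,

$$p\,(5+\log_2(P/p))\le\Phi(n_v,32r_v).$$

To check this when $n_v\le r_v$, note that the integrand is at least $\log_2(32r_v/n_v)$. When $n_v>r_v$, the integrand is at least $5$ for $u\le r_v$, and at least $r_v/(u\ln2)$ for $u>r_v$.

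There are $\lfloor\log_2M\rfloor$ scales, and each carries $|I|$ units of flow. Therefore

$$|I|\,\lfloor\log_2M\rfloor\le\sum_v\Phi(n_v,32r_v)\le\Phi(L|I|,32S).$$

Since $|I|\ge M/2$, homogeneity gives $\lfloor\log_2M\rfloor\le\Phi(L,x)$, where $x=\lceil64S/M\rceil$.

Split the integral defining $\Phi(L,x)$ into unit intervals. The first contributes at most $\log_2(e(1+x))$. For $j\ge2$, the $j$-th contributes at most $\log_2(1+2x/j)$. Since $2e(1+x)\le1+11x$,

$$M<2^{\Phi(L,x)+1}\le\prod_{j=1}^L\Big(1+\frac{11x}j\Big)=\binom{L+11x}{L}.$$

Hence $\kappa(M,L)\le11x\le715\,S/M$. This is the bound $S\ge\kappa(M,L)\,w(\theta)/715$. ∎
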